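\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SEthree}{\mathbb{SE}_3(3)}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Stability Proof for an Optical-Flow Visual--Inertial Observer under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Bouazza, Berkane, and Hamel for their visual--inertial observer on $\SEthree$. The theorem assumes exact measurements of a fixed set of static points, bounded compensated optical flow, and persistent excitation. It states that the velocity--gravity error is globally uniformly exponentially stable, and that its cascade with the reduced-attitude error is locally uniformly exponentially stable and almost globally asymptotically stable. We turn the excitation condition into an explicit quadratic form that acts as a barrier for the inverse of the Riccati solution. One comparison argument then gives existence and both uniform bounds for that solution, without Gramians. A single monotone function gives the local estimate and the limit of every solution, without Barbalat's lemma. The proof needs no bound on the angular velocity and shows that the exceptional initial conditions form a closed set.
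\end{abstract}

\section{Introduction}

Visual--inertial odometry (VIO) recovers the motion of a vehicle by combining images with gyroscope and accelerometer data. Optical flow constrains the velocity independently of the depth of the scene, and several recent observers use this fact to dispense with landmark states \cite{bouazza2025,abi2026,bouazza2026}. In each of them, a Riccati observer estimates the body-frame velocity and gravity, and a complementary filter \cite{mahony2008} aligns the attitude with the estimated gravity. For the design on $\SEthree$, Bouazza, Berkane, and Hamel proved that persistent excitation makes this cascade almost globally asymptotically stable and locally uniformly exponentially stable \cite[Theorem~1]{bouazza2026}.

The linear part of their proof imports three results \cite[Lemmas~2.5--2.7]{hamel2017}: global existence for the Riccati equation, a criterion that converts excitation into uniform observability, and the classical bounds on the Riccati solution under observability and controllability Gramian conditions \cite{bucy1967,pengov2001}. The analyses in \cite{bouazza2025,abi2026} also pass through uniform observability, for which sharp criteria are given in \cite{berkane2026}. For the attitude, \cite{bouazza2025} appeals to almost global input-to-state stability. The argument of \cite{bouazza2026} is more direct. It consists of a local Lyapunov estimate, a separate global analysis based on integrability and Barbalat's lemma, a comparison of two solutions, and a measurability check.

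We prove the full theorem using only basic facts about ordinary differential equations and Fubini's theorem. The simplifications are twofold: (i) the three imported results are replaced by one explicit quadratic form and the sign of two derivatives at a first contact time; (ii) the local and global attitude analyses are merged into one inequality, from which the exceptional set is seen to be closed.

The error equations, the functions $V_x$ and $V$, and the two-solution identity \eqref{eq:pair} with its use through Fubini's theorem come from \cite{bouazza2026} and are derived again here. The weighted integral \eqref{eq:F} is the usual device for making a Lyapunov function strict under persistent excitation \cite{mazenc2003,malisoff2009,maghenem2017}. Inequality \eqref{eq:Gamma} is a Lyapunov form of detectability \cite{sontag1997}. The link between detectability and bounded Riccati solutions is known (see \cite[Lemma~1]{tranninger2021}), as is the order-preserving character of Riccati flows \cite{deleenheer2004}. These works supply ideas, but none of their results is invoked in the proofs.

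\medskip\noindent\textbf{Notation.} We write $\R_+=[0,\infty)$, $\mathbb S^2$ for the unit sphere in $\R^3$, and $\SO(3)$ for the rotation group. Norms are Euclidean or induced, $\col(\cdot)$ is vertical concatenation, and $\prec$, $\preceq$ are the usual orders on symmetric matrices. For $u\in\R^3$, $u^\times$ is the matrix of $w\mapsto u\times w$. For $u\in\mathbb S^2$, $\pi_u:=I_3-uu^\top$.

\section{VIO problem formulation}\label{sec:problem}

The setting is that of \cite{bouazza2026}. The attitude $R\in\SO(3)$, position $p$, and velocity $v$ of the vehicle obey
\begin{equation}\label{eq:dynamics}
 \dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra,
\end{equation}
where $\omega$ and $a$ are the gyroscope and accelerometer signals, and $g=g_0e_3$ is constant, with $g_0>0$ and $e_3\in\mathbb S^2$. Set $v_\calB:=R^\top v$ and $g_\calB:=R^\top g$. Each static point $P_i$, $i=1,\ldots,n$, has the bearing and compensated flow
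\[
 b_i:=\frac{R^\top(P_i-p)}{\norm{P_i-p}},\qquad
 s_i:=\dot b_i+\omega^\times b_i=-\frac{\pi_{b_i}v_\calB}{\norm{P_i-p}}.
\]
With $H_i:=s_i^\times\pi_{b_i}$ and $\nu_i:=b_i\times s_i$, one has
\begin{equation}\label{eq:H}
 H_i=b_i\nu_i^\top,\qquad H_iv_\calB=0.
\end{equation}
The first identity is trivial if $s_i=0$. Otherwise $b_i,s_i,\nu_i$ form an orthogonal basis, which both sides map to $0,0,\norm{s_i}^2b_i$. The second holds because $\pi_{b_i}v_\calB$ is parallel to $s_i$.

\begin{assumption}\label{ass:standing}
The signals $\omega$ and $a$ are continuous on $\R_+$. The same static points $P_1,\ldots,P_n$ are tracked at all times, and $p(t)$ never equals any of them. Each $s_i$ is bounded, and all measurements are exact.
\end{assumption}

This is Assumption~1 of \cite{bouazza2026} without the bound on $\omega$. The inertial bearings $q_i:=Rb_i$ satisfy $q_i\times\dot q_i=R\nu_i$. Hence
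\[
 N(t):=\sum_{i=1}^n(q_i\times\dot q_i)(q_i\times\dot q_i)^\top=\sum_{i=1}^nR\nu_i\nu_i^\top R^\top
\]
is continuous and positive semidefinite, and $\bar N:=\sup_t\norm{N(t)}$ is finite. The excitation condition is that, for some $\delta,\mu>0$,
\begin{equation}\label{eq:PE}
 \frac1\delta\int_t^{t+\delta}N(s)\,ds\succeq\mu I_3\qquad\text{for all }t\in\R_+.
\end{equation}

\section{The observer on \texorpdfstring{$\SEthree$}{SE3(3)}}\label{sec:observer}

The observer state is an element of $\SEthree$, that is, a rotation $\hat R$ together with three vectors $\hat g,\hat v,\hat p\in\R^3$. Written block by block, the observer of \cite[Section~3]{bouazza2026} is
\begin{equation}\label{eq:observer}
\begin{aligned}
 \dot{\hat R}&=\hat R\omega^\times-\sigma_R^\times\hat R,&\qquad
 \dot{\hat p}&=\hat v-\sigma_R^\times\hat p,\\
 \dot{\hat v}&=\hat g+\hat Ra-\sigma_R^\times\hat v+K_vy,&
 \dot{\hat g}&=-\sigma_R^\times\hat g+K_gy.
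\end{aligned}
\end{equation}
With $H:=\col(H_1,\ldots,H_n)$ and $k_g>0$, its correction terms are
\begin{equation}\label{eq:gains}
 y:=-H\hat R^\top\hat v,\qquad
 \sigma_R:=\frac{k_g}{g_0^2}\,g\times\hat g,\qquad
 \col(\hat R^\top K_v,\hat R^\top K_g):=PC^\top W_o,
\end{equation}
where $P$ solves the Riccati equation
\begin{equation}\label{eq:CRE}
 \dot P=AP+PA^\top-PC^\top W_oCP+S,\qquad P(0)=P_0,
\end{equation}
associated with
\[
 A(t):=\begin{bmatrix}-\omega^\times&I_3\\0&-\omega^\times\end{bmatrix},\qquad
 C(t):=\begin{bmatrix}H&0_{3n\times3}\end{bmatrix}.
\]
The matrices $W_o,S,P_0$ are constant, symmetric, positive definite, and chosen independently of the initial estimate. The smallest eigenvalue of $S$ is denoted by $\lambda_S$.

\section{Closed-loop analysis}\label{sec:analysis}

We begin with the velocity--gravity error, for which the task is to bound $P$. The resulting Lyapunov function is then used to treat the attitude.

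\subsection{Velocity--gravity error and Riccati bounds}

Let $x:=\col(x_v,x_g)$, with $x_v:=v_\calB-\hat R^\top\hat v$ and $x_g:=g_\calB-\hat R^\top\hat g$. By \eqref{eq:dynamics}, the vector $\zeta:=\col(v_\calB,g_\calB)$ satisfies $\dot\zeta=A\zeta+\col(a,0)$. By \eqref{eq:observer}--\eqref{eq:gains}, the vector $\col(\hat R^\top\hat v,\hat R^\top\hat g)$ satisfies the same equation with the extra term $PC^\top W_oy$, because the terms in $\sigma_R$ cancel. Since $y=Cx$ by \eqref{eq:H},
\begin{equation}\label{eq:x}
 \dot x=(A-PC^\top W_oC)x.
\end{equation}

For $z=\col(z_v,z_g)\in\R^6$, write $\xi:=Rz_v$ and $\eta:=Rz_g$. Then
\begin{equation}\label{eq:facts}
 \norm{z}^2=\norm{\xi}^2+\norm{\eta}^2,\qquad
 \norm{Cz}^2=\xi^\top N\xi,\qquad
 2z^\top Az=2\xi^\top\eta\geq-\norm{z}^2,
\end{equation}
and the equation $\dot z=Az$ becomes $\dot\xi=\eta$, $\dot\eta=0$. The next lemma uses this double integrator to replace the averaged condition \eqref{eq:PE} by an inequality valid at every instant.

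\begin{lemma}\label{lem:Gamma}
Under Assumption~\ref{ass:standing} and \eqref{eq:PE}, there are a constant $\gamma\geq1$ and a continuously differentiable symmetric matrix $\Gamma(t)$ such that, on $\R_+$,
\begin{equation}\label{eq:Gamma}
 I_6\preceq\Gamma\preceq\gamma I_6,\qquad
 \dot\Gamma+A^\top\Gamma+\Gamma A\preceq C^\top C-\frac\mu2I_6.
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa:=1+\delta\bar N$ and
\begin{equation}\label{eq:F}
 F(t):=\kappa I_3-\frac1\delta\int_t^{t+\delta}(t+\delta-s)N(s)\,ds.
\end{equation}
Then $I_3\preceq F\preceq\kappa I_3$ and $\dot F=N-\delta^{-1}\int_t^{t+\delta}N(s)\,ds\preceq N-\mu I_3$. Define $\Gamma$ by
\[
 z^\top\Gamma z:=\xi^\top F\xi+\norm{\eta}^2+\norm{\xi-\beta\eta}^2,\qquad
 \beta:=\frac{(\kappa+1)^2}{\mu}+\frac\mu4.
\]
The bounds on $\Gamma$ hold with $\gamma:=\kappa+1+\beta^2$. Along any solution of $\dot z=Az$, \eqref{eq:facts} and Young's inequality give
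\begin{align*}
 \frac{d}{dt}\,z^\top\Gamma z
 &=\xi^\top\dot F\xi+2\xi^\top(F+I_3)\eta-2\beta\norm{\eta}^2\\
 &\leq\norm{Cz}^2-\frac\mu2\norm{\xi}^2+\Big(\frac{2(\kappa+1)^2}{\mu}-2\beta\Big)\norm{\eta}^2
 =\norm{Cz}^2-\frac\mu2\norm{z}^2.
\end{align*}
A solution passes through every pair $(t,z)$, so \eqref{eq:Gamma} follows.
\end{proof}

In the equation for $P^{-1}$, the weight $S$ appears only in a quadratic term. At $P^{-1}=\eps\Gamma$ this term is of order $\eps^2$, while \eqref{eq:Gamma} leaves a margin of order $\eps$. A small multiple of $\Gamma$ is therefore a lower barrier.

\begin{proposition}\label{prop:riccati}
Under Assumption~\ref{ass:standing} and \eqref{eq:PE}, the solution of \eqref{eq:CRE} exists on $\R_+$, and $p_mI_6\preceq P(t)\preceq p_MI_6$ for some constants $p_m,p_M>0$. For any such constants, the solutions of \eqref{eq:x} satisfy
\begin{equation}\label{eq:xrate}
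 \norm{x(t)}\leq\sqrt{\frac{p_M}{p_m}}\,e^{-\lambda_S(t-t_0)/(2p_M)}\norm{x(t_0)},\qquad t\geq t_0\geq0.
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be the maximal solution, necessarily symmetric, of
\begin{equation}\label{eq:Q}
 \dot Q=-A^\top Q-QA+C^\top W_oC-QSQ,\qquad Q(0)=P_0^{-1}.
\end{equation}
Take $\eps>0$ so small that
\[
 \eps\gamma I_6\prec P_0^{-1}\prec\eps^{-1}I_6,\qquad
 \eps I_{3n}\preceq W_o,\qquad
 \eps\gamma^2\norm{S}<\frac\mu2,\qquad
 \eps+\eps^2\bar N\norm{W_o}<\lambda_S.
\]
We claim that, as long as $Q$ exists,
\begin{equation}\label{eq:barrier}
 \eps\Gamma\prec Q\prec\eps^{-1}I_6.
\end{equation}
This is true at $t=0$. If it fails for the first time at $t_*$, then one of the matrices $D=Q-\eps\Gamma$ and $D=\eps^{-1}I_6-Q$ satisfies $D(t_*)z=0$ for a unit vector $z$. The function $z^\top D(t)z$ is positive before $t_*$ and zero at $t_*$, so $z^\top\dot D(t_*)z\leq0$. In the first case, however, $Qz=\eps\Gamma z$ at $t_*$, and \eqref{eq:Q} and \eqref{eq:Gamma} give
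\begin{align*}
 z^\top\dot Dz
 &=z^\top\big(C^\top W_oC-\eps(\dot\Gamma+A^\top\Gamma+\Gamma A)-\eps^2\Gamma S\Gamma\big)z
 \geq\frac{\eps\mu}{2}-\eps^2\gamma^2\norm{S}>0.
\end{align*}
In the second case, $Qz=\eps^{-1}z$ at $t_*$, and \eqref{eq:Q} and \eqref{eq:facts} give
\[
 z^\top\dot Dz=z^\top\big(\eps^{-2}S+2\eps^{-1}A-C^\top W_oC\big)z
 \geq\eps^{-2}\lambda_S-\eps^{-1}-\bar N\norm{W_o}>0.
\]
Both cases are impossible, which proves \eqref{eq:barrier}. Thus $Q$ is bounded and exists on $\R_+$. Its inverse is the solution $P$ of \eqref{eq:CRE}, and $\Gamma\succeq I_6$ allows the choice $p_m=\eps$, $p_M=\eps^{-1}$.

Now let $p_m,p_M$ be any valid bounds, and set $V_x:=x^\top Qx$ and $\lambda:=\lambda_S/p_M$. By \eqref{eq:x} and \eqref{eq:Q},
\begin{equation}\label{eq:Vx}
 \dot V_x=-x^\top(C^\top W_oC+QSQ)x\leq-\lambda V_x,\qquad
 p_mV_x\leq\norm{x}^2\leq p_MV_x,
\end{equation}
and \eqref{eq:xrate} follows by integration.
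\end{proof}

Uniform observability has played no role, but its equivalence with \eqref{eq:PE}, established in \cite[Proposition~1]{bouazza2026}, can also be read from Lemma~\ref{lem:Gamma}. The identity $\int_0^T\norm{\xi+s\eta}^2ds=\frac T4\norm{\xi}^2+\frac T3\lVert\frac32\xi+T\eta\rVert^2$ shows that solutions of $\dot z=Az$ satisfy $\int_t^{t+T}\norm{z}^2ds\geq\frac T4\norm{z(t)}^2$. Integrating \eqref{eq:Gamma} along them gives
\[
 \frac1T\int_t^{t+T}\norm{Cz}^2ds\geq\Big(\frac\mu8-\frac\gamma T\Big)\norm{z(t)}^2,
\]
which is uniform observability with horizon $T=16\gamma/\mu$ and constant $\mu/16$. Conversely, uniform observability applied to the solutions with $\eta=0$ is a condition of the form \eqref{eq:PE}.

\subsection{Reduced attitude and stability of the cascade}

Let $\tilde R:=R\hat R^\top$, $r:=\tilde Re_3\in\mathbb S^2$, and $u:=Rx_g/g_0$. From \eqref{eq:dynamics} and \eqref{eq:observer}, $\dot{\tilde R}=\tilde R\sigma_R^\times$, so that $\dot r=(\tilde R\sigma_R)\times r$. Since $\tilde R\hat g=g_0(e_3-u)$, we have $\tilde R\sigma_R=k_g\,r\times(e_3-u)$, and therefore
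\begin{equation}\label{eq:r}
 \dot r=k_g\pi_r(e_3-u).
\end{equation}
The following statement contains all the conclusions of \cite[Theorem~1]{bouazza2026}. The Lyapunov function in its proof is used there only below the level $1$. The observation that shortens the argument is that this function is nonincreasing everywhere, and that the level $2$ separates the two possible limits.

\begin{theorem}\label{thm:cascade}
Suppose that Assumption~\ref{ass:standing} and \eqref{eq:PE} hold. Take any $k_g>0$ and $W_o,S,P_0\succ0$, independent of the initial estimate. Then:
\begin{enumerate}
\item[(i)] Every solution of the observer \eqref{eq:observer}--\eqref{eq:CRE} exists on $\R_+$, and its error $x$ obeys \eqref{eq:xrate}.
\item[(ii)] The cascade \eqref{eq:x}, \eqref{eq:r} is locally uniformly exponentially stable at $(x,r)=(0,e_3)$.
\item[(iii)] Every solution starting outside a closed set $\calZ\subset\R^6\times\mathbb S^2$ of measure zero converges exponentially to $(0,e_3)$.
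\end{enumerate}
Consequently, $(0,e_3)$ is almost globally asymptotically stable.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:riccati}, $P$ is defined on $\R_+$ and $x$ obeys \eqref{eq:xrate} while the observer solution exists. Moreover, $\hat R\in\SO(3)$, $\norm{\hat v}=\norm{v_\calB-x_v}$, $\norm{\hat g}=\norm{g_\calB-x_g}$, and $\frac{d}{dt}(\tilde R\hat p)=\tilde R\hat v$. The state is thus bounded on bounded intervals, which proves (i).

With $V_x$ and $\lambda$ as in \eqref{eq:Vx}, define
\[
 V_r:=1-e_3^\top r=\tfrac12\norm{r-e_3}^2\in[0,2],\qquad
 V:=V_r+cV_x,\qquad c:=\frac{k_gp_M}{g_0^2\lambda}.
\]
We have $\norm{\pi_re_3}^2=V_r(2-V_r)$ and $k_g\norm{u}^2\leq\lambda cV_x$. Hence Young's inequality gives
\[
 \dot V_r=-k_g\norm{\pi_re_3}^2+k_g(\pi_re_3)^\top u\leq-\frac{k_g}2V_r(2-V_r)+\frac\lambda2cV_x.
\]
Together with \eqref{eq:Vx}, this yields, on the whole of $\R^6\times\mathbb S^2$,
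\begin{equation}\label{eq:V}
 \dot V\leq-\frac{k_g}2(2-V_r)V_r-\frac\lambda2cV_x\leq0.
\end{equation}

Suppose first that $V(t_0)<2$ for some $t_0\geq0$. Then $V_r(t)\leq V(t)\leq V(t_0)$ for $t\geq t_0$, and \eqref{eq:V} implies
\begin{equation}\label{eq:Vrate}
 \dot V\leq-\tfrac12\min\big\{k_g\big(2-V(t_0)\big),\lambda\big\}\,V,\qquad t\geq t_0.
\end{equation}
By \eqref{eq:Vx}, $V$ lies between two fixed positive multiples of $\norm{x}^2+\norm{r-e_3}^2$, so the solution converges exponentially to $(0,e_3)$. The condition $V(t_0)\leq1$ holds on a neighborhood of $(0,e_3)$ that does not depend on $t_0$, and there the rate in \eqref{eq:Vrate} is at least $\frac12\min\{k_g,\lambda\}$. This proves (ii).

The remaining initial conditions form the set
\[
 \calZ:=\{(x(0),r(0)):V(t)\geq2\text{ for all }t\geq0\},
\]
which is closed by continuous dependence. Along a solution starting in $\calZ$,
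\[
 \tfrac12\norm{r+e_3}^2=2-V_r\leq cV_x\longrightarrow0.
\]
Consider two such solutions with the same $x(0)$, and hence the same $u$. Their attitude components $r_1,r_2$ satisfy $\norm{r_1-r_2}^2=2-2r_1^\top r_2$, so \eqref{eq:r} gives
\begin{equation}\label{eq:pair}
 \frac{d}{dt}\norm{r_1-r_2}^2=-k_g(e_3-u)^\top(r_1+r_2)\,\norm{r_1-r_2}^2.
\end{equation}
The coefficient on the right tends to $2k_g$. The distance $\norm{r_1-r_2}$ is therefore eventually nondecreasing. Since it tends to zero, it vanishes for large $t$, and $r_1(0)=r_2(0)$ by uniqueness. Thus $\calZ$ contains at most one point of each sphere $\{x(0)\}\times\mathbb S^2$, and Fubini's theorem gives (iii).
\end{proof}

The same function describes $\calZ$ exactly. For fixed $x(0)$, the sets $\{r(0):V(t)\geq2\}$ are compact and, by \eqref{eq:V}, decrease with $t$. Each is nonempty, as one sees by solving \eqref{eq:r} backward from $r(t)=-e_3$, so their intersection is nonempty. Every $x(0)$ therefore has exactly one exceptional reduced attitude. Since $\calZ$ is closed and $\mathbb S^2$ is compact, $\calZ$ is the graph of a continuous map from $\R^6$ to $\mathbb S^2$.

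\section{Conclusions}\label{sec:conclusion}

For exact measurements of fixed static points, bounded compensated flow, and persistent excitation, the stability theorem of \cite{bouazza2026} rests on the two differential inequalities \eqref{eq:Gamma} and \eqref{eq:V}. The first keeps the inverse Riccati solution above an explicit barrier. The second shows that each solution either converges exponentially to the desired equilibrium or has reduced attitude tending to $-e_3$, and the latter occurs only on a closed set of measure zero. The bounds obtained for $P$ depend only on $\delta$, $\mu$, $\bar N$, and the design matrices. No attempt has been made to optimize them.

\end{document}
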